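# Self-Consistency of the Fokker-Planck Equation with Rough Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A velocity field solves the Fokker-Planck equation (FPE) when it is consistent with the density that it transports. Shen et al. (2022) bounded the squared Wasserstein-2 error of a hypothesis field by a second-order Sobolev loss measuring its inconsistency. Later work reduced this to an $L^2$ loss, but the resulting Wasserstein bounds still depend on derivatives of the potential or on the initial law. We remove both dependences. For a time-independent potential of oscillation at most $\omega$, on $\mathbb R^d$ or on a torus of side $l$, the squared error at time $t$ is at most $C(\omega)^d\min\{t,l^2\}$ times the $L^2$ loss. The result extends to Wasserstein-$p$ distances and to time-dependent Lipschitz perturbations. We show that the exponential growth in $d$ is necessary, and that oscillation alone gives no bound for time-dependent potentials. For semiconvex-plus-Lipschitz potentials, the same method gives a dimension-free bound.

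## 1 Introduction

This paper concerns the Fokker-Planck equation

$$\partial_t\alpha+\operatorname{div}\big(\alpha\,(-\nabla V-\nabla\log\alpha)\big)=0,\qquad \alpha(0,\cdot)=\alpha_0, \tag{1}$$

with a known potential $V(t,x)$ on a domain $\mathcal X$. A hypothesis velocity field $f$ transports $\alpha_0$ to a law $\rho_t$, and its residual is $\delta=f+\nabla V+\nabla\log\rho$. The residual can be computed without knowing $\alpha$, so an inequality between residual and error certifies a learned solution.

Shen et al. (2022) stated such an inequality on the torus: $W_2^2(\rho_t,\alpha_t)\le d\,l\,c\,R(f)$. Their loss $R$ contains two derivatives of $\delta$. The constant $c$ depends on the time horizon and on several derivatives of $f$, $\log\alpha_0$ and $V$. Boffi and Vanden-Eijnden (2022) showed that the $L^2$ loss $R_2\le R$ already controls the KL divergence; see also Bogachev et al. (2016). Shen and Wang (2023) extended this to singular McKean-Vlasov equations. On a bounded domain, however, a KL bound by itself gives only $W_2^2\lesssim dl^2\sqrt{R_2}$.

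A Wasserstein bound that is linear in the loss needs a Talagrand inequality. The closest results of that kind are the following.

- If $\nabla^2V\succeq -L$, synchronous coupling gives $W_2^2\le te^{2Lt}R_2$ (Djellout et al., 2004; Cattiaux and Guillin, 2013).
- Zvonkin's transformation handles bounded, integrable or Dini continuous drifts, with constants depending on the corresponding norm of $\nabla V$ (Bahlali et al., 2020; Suo et al., 2020).
- Time-uniform inequalities hold under dissipativity and regularity conditions (Monmarché et al., 2024), or by coupling with a strongly convex reference (arXiv:2612.47142).
- On a torus with time-independent $V$, the maximum principle and the Holley-Stroock lemma give a constant of order $l^2$. This constant depends on upper and lower bounds for $\alpha_0$.

To our knowledge, no existing bound is uniform over both the initial law and the fine structure of $V$. For a rough landscape $V=H+U(\cdot/\varepsilon)$, the derivative-based constants diverge as $\varepsilon\to0$. Their proofs use Lipschitz estimates for the diffusion or for a change of variables. Such estimates are not available under an oscillation bound: solutions of $\operatorname{div}(e^{-U}\nabla u)=0$ are then only uniformly Hölder (Piccinini and Spagnolo, 1972).

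Our contribution is the following.

> The loss controls the squared Wasserstein error linearly, for every initial law and every hypothesis field, with a constant that depends on the rough part of the potential only through its oscillation. The dependence on each of the dimension, the time, the size of the domain and the Lipschitz part is optimal up to constants in the exponents.

The proof uses two stopping arguments. One gives a Poincaré inequality for the transition law by chaining local averages along the diffusion's own path. The other turns this into a transport bound by switching the residual off once its likelihood ratio leaves $[e^{-1},e]$.

## 2 Preliminaries

**Boundary Condition.** The domain $\mathcal X$ is either the torus of side $l$ with its geodesic distance, or $\mathbb R^d$, for which we set $l=\infty$. Functions on the torus are extended periodically, and paths are lifted to $\mathbb R^d$. Projection to the torus does not increase $W_p$.

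**Hypothesis Velocity Fields.** A *hypothesis* is a Borel field $f$ together with a weakly continuous curve of probability measures $(\rho_t)_{t\le T}$ such that:

- $\rho_0=\alpha_0$, where $\alpha_0$ is an arbitrary probability measure;
- $\rho_t$ has a density in $W^{1,1}_{\rm loc}$ for almost every $t$;
- $f\rho$ is locally integrable and $\partial_t\rho+\operatorname{div}(\rho f)=0$ in distributions on $(0,T)\times\mathcal X$.

This includes the push-forward of a smooth density by a neural ODE with a smooth field.

**The Exact and Reference Diffusions.** The solution $\alpha_t$ of (1) is the law of $X_t$, where
$$dX_s=-\nabla V(s,X_s)\,ds+\sqrt2\,dB_s,\qquad X_0\sim\alpha_0 .$$
We write $\mathbb P_{s,y}$ and $\mathbb E_{s,y}$ for this diffusion started from $y$ at time $s$. We will split $V=U+H$. A superscript $0$ refers to the *reference diffusion*, whose drift is $-\nabla U$.

**Notations.** Fix $p\in[2,\infty)$ and put $p'=p/(p-1)$. The average of $g$ over a set $D$ is $g_D$, and $\operatorname{osc}U=\sup U-\inf U$. For a probability measure $\mu$, let $\Lambda_r(\mu)$ be the least constant such that

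$$\inf_{c\in\mathbb R}\|g-c\|_{L^r(\mu)}\le\Lambda_r(\mu)\,\|\nabla g\|_{L^r(\mu)}\qquad\text{for all }g\in C_b^\infty. \tag{2}$$

The constant $\Lambda_2$ is lower semicontinuous under weak convergence. If $\mu$ has a density, mollification extends (2) to bounded Lipschitz $g$. Constants denoted by $C$ may increase from line to line.

## 3 Methodology

### 3.1 The Self-Consistency Loss and its Computation

The transformation of Shen et al. (2022) is $\mathcal A[f]=-\nabla V-\nabla\log\rho$, so that $\delta=f-\mathcal A[f]$. We use the loss

$$R_p(f;t)=\int_0^t\|\delta(s,\cdot)\|_{L^p(\rho_s)}^2\,ds .$$

For $p=2$ this is the loss of Boffi and Vanden-Eijnden (2022) and Shen and Wang (2023). It is the zeroth-order term of $R$, so $R_2(f;t)\le R(f)$. For smooth data it can be evaluated along trajectories $\dot x=f(s,x)$ by the identity
$$\tfrac{d}{ds}\nabla\log\rho_s(x(s))=-\nabla\operatorname{div}f-(\nabla f)^\top\nabla\log\rho_s$$
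of Shen et al. (2022).

### 3.2 The Hypothesis as a Perturbed Diffusion

We use the superposition principle of Bogachev et al. (2021). Let a weakly continuous curve of probability measures on $\mathbb R^n$ solve $\partial_s\rho=\partial_i\partial_j(a^{ij}\rho)-\operatorname{div}(\beta\rho)$, where $a\succeq0$ and $\beta$ are locally $\rho_s\,ds$-integrable. If
$$\iint\frac{\|a\|+|\beta\cdot x|}{(1+|x|)^2}\,d\rho_s\,ds<\infty,$$
then the $\rho_s$ are the marginals of a solution of the associated martingale problem.

**Proposition 1.** *Suppose that $\nabla V$ has linear growth and $R_p(f;t)<\infty$. Then the equation*
$$dY_s=(-\nabla V+\delta)(s,Y_s)\,ds+\sqrt2\,dB_s$$
*has a weak solution with $Y_s\sim\rho_s$ for $s\le t$. The variable $S=(\int_0^t|\delta(s,Y_s)|^2ds)^{1/2}$ satisfies $\|S\|_p^2\le R_p(f;t)$.*

*Proof.* Since $\rho f=\rho(\delta-\nabla V)-\nabla\rho$, the curve solves $\partial_s\rho=\Delta\rho-\operatorname{div}(\rho(\delta-\nabla V))$, and the principle applies. On the torus, apply it after embedding $\mathcal X$ in $\mathbb R^{2d}$, and then lift the paths. The bound on $S$ is Minkowski's inequality in $L^{p/2}$. ∎

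## 4 Analysis

Assumption 1 is in force throughout this section. Assumptions 2 and 3 are alternatives.

**Assumption 1 (Decomposition of the potential).** We have $V=U+H$ with $|\nabla H|\le b$. The field $\nabla H$ is Borel, and Lipschitz in $x$ uniformly in time. The spatial derivatives of $U$ are jointly continuous, and those of order at least two are bounded.

Of these conditions, only the number $b$ enters the estimates. The others make the stochastic calculus classical.

**Assumption 2 (Bounded oscillation).** $U$ is time-independent and $\operatorname{osc}U\le\omega$.

**Assumption 3 (Semiconvexity).** $\nabla^2U\succeq-L$ for some $L\ge0$.

**Theorem 1 (main result).** *The following hold for every initial law, every hypothesis and every $t\in(0,T]$.*

*(i) Under Assumptions 1 and 2, with $C=C(p,\omega)$,*
$$W_p^2(\rho_t,\alpha_t)\le C^d\,\min\big\{t\,e^{Cb^2t},\ l^2e^{Cbl\sqrt d}\big\}\,R_p(f;t).$$
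*On $\mathbb R^d$ the second entry of the minimum is omitted.*

*(ii) Under Assumptions 1 and 3, with $C=C(p)$,*
$$W_p^2(\rho_t,\alpha_t)\le C\,t\,e^{2Lt+Cb^2t}\,R_p(f;t).$$

Taking $H=0$ and $p=2$ gives the simplest case.

**Corollary 1.** *If $V$ is time-independent and smooth with bounded derivatives, and $\operatorname{osc}V\le\omega$, then*
$$W_2^2(\rho_t,\alpha_t)\le C(\omega)^d\min\{t,l^2\}\,R_2(f;t).$$

**Remark 1.** For $V=H+U(\cdot/\varepsilon)$, the constant in (i) does not depend on $\varepsilon$.

**Remark 2.** Shen et al. (2022) assume $\|\nabla^2V\|\le L_v$ on the torus. Taking $U=0$ and $b=L_vl\sqrt d/2$ in (i) bounds the error with a constant independent of $T$, $f$ and $\alpha_0$. If $\nabla V$ is continuous in time, we may instead let $U$ be a fine spatial mollification of $V$. Part (ii) then recovers the coupling bound $Cte^{2L_vt}R_2$, which implies their theorem. Their own final step bounds $W_2^2$ by a squared total variation distance. In general only the first power is valid, and we do not use that step.

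We now prove Theorem 1. Assume $R_p(f;t)<\infty$, and condition the process of Proposition 1 on $Y_0=x$. Call the conditional probability $\mathbb Q$, and write
$$\delta_s=\delta(s,Y_s),\qquad \epsilon=\|S\|_{L^p(\mathbb Q)} .$$
For $\alpha_0$-almost every $x$, the equation for $Y$ holds under $\mathbb Q$ and $\epsilon<\infty$. Define

$$N_s=\frac1{\sqrt2}\int_0^s\delta_u\cdot dB_u,\qquad \ell_s=N_s+\tfrac12\langle N\rangle_s,\qquad \tau=\inf\{s:|\ell_s|=1\}\wedge t .$$

We compare $Y$ with the solution of
$$dZ_s=\big(-\nabla V(s,Z_s)+\delta_s\mathbf 1_{s\le\tau}\big)\,ds+\sqrt2\,dB_s,\qquad Z_0=x .$$
Pathwise uniqueness gives $Z=Y$ on $[0,\tau]$. Put $\theta=\mathbb Q(\tau<t)^{1/p}$.

| | process | drift | law at time $t$, started at $x$ |
|---|---|---|---|
| Exact system | $X$ | $-\nabla V$ | $\mu_x$ |
| System (1) | $Y$ | $-\nabla V+\delta_s$ | $\nu_x$ |
| System (2) | $Z$ | $-\nabla V+\delta_s\mathbf 1_{s\le\tau}$ | $\nu'_x$ |

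*Table 1: The three processes. The laws are on $\mathbb R^d$, and a bar denotes projection to the torus.*

The first lemma is classical for fixed $d$ (Aronson, 1967; Saloff-Coste, 1992). Appendix A proves it with the dependence on $d$ that we need.

**Lemma 1.** *Under Assumption 2, the transition density of the reference diffusion over a time $h$ satisfies, with $C=C(\omega)$,*
$$C^{-d}h^{-d/2}e^{-C|y-z|^2/h}\le k_h(y,z)\le C^dh^{-d/2}e^{-|y-z|^2/(8h)} .$$
*In particular,*
$$\mathbb E^0_{0,y}\exp\big(|X_h-y|^2/(16h)\big)\le C^d. \tag{3}$$

The two Gaussians have different variances, so a perturbation lemma does not give a Poincaré inequality for $k_h$. The next lemma proves one.

**Lemma 2.** *Let $t_*=l^2\min\{1,\sqrt d/(bl)\}$. With constants depending on the same parameters as in Theorem 1:*

1. *Under Assumption 2, $\Lambda_{p'}(\mu_x)\le C^d\sqrt t\,e^{Cb^2t}$.*
2. *Under Assumption 2, on the torus and for $t\ge t_*$, $\Lambda_{p'}(\bar\mu_x)\le C^d\,l\,e^{Cbl\sqrt d}$.*
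3. *Under Assumption 3, $\Lambda_{p'}(\mu_x)\le C\sqrt t\,e^{Lt+Cb^2t}$.*

*A sketch of the proof.* Cover the path by balls whose radii are proportional to the square root of the remaining time. By Lemma 1, the average of $|\nabla g|$ on each ball is controlled by a conditional moment of $|\nabla g(X_t)|$. The radii are summable in conditional expectation, so Doob's inequality controls the telescoping sum of local averages. The full proof is in Appendix B.

**Lemma 3.** *Under Assumption 2,*
$$\|Y_t-Z_t\|_{L^p(\mathbb Q)}\le C^d\sqrt t\,\big((1+b\sqrt t)\theta+\epsilon\big).$$
*Under Assumption 3, the same norm is at most $e^{Lt}(2bt\,\theta+\sqrt t\,\epsilon)$.*

*A sketch of the proof.* The processes separate only on $\{\tau<t\}$. There, (3) and a change of measure bound the distance that each travels after $\tau$. The full proof is in Appendix C.

The last lemma is the step that makes the bound linear in the loss. It is a pathwise counterpart of the density truncation of Cattiaux and Guillin (2003). The Hopf-Lax computation in its proof is standard (Bobkov et al., 2001; Kuwada, 2010; see also Liu, 2020).

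**Lemma 4.** *With $C=C(p)$,*
$$\theta\le C\epsilon,\qquad W_p(\nu'_x,\mu_x)\le C\,\Lambda_{p'}(\mu_x)\,\epsilon .$$
*The second bound also holds for the projections to the torus.*

*Proof.* We have $\langle N\rangle_t=S^2/2$ and $|\ell_\tau|\le1$. Hence
$$|\ell_\tau|\le|N_\tau|+\min\{1,S^2/4\}\le|N_\tau|+S/2 .$$
The Burkholder-Davis-Gundy (BDG) inequality gives $\|\ell_\tau\|_{L^p(\mathbb Q)}\le C\epsilon$. Since $|\ell_\tau|=1$ on $\{\tau<t\}$, the first claim follows.

The process $e^{-\ell_{s\wedge\tau}}$ is a bounded exponential martingale. By Girsanov's theorem, $Z$ is an exact diffusion under $\widetilde{\mathbb Q}=e^{-\ell_\tau}\mathbb Q$. Therefore $\nu'_x=w\,\mu_x$, where
$$w(Z_t)=\widetilde{\mathbb E}[e^{\ell_\tau}\mid Z_t]\in[e^{-1},e].$$
By Jensen's inequality,
$$\|w-1\|^p_{L^p(\mu_x)}\le\widetilde{\mathbb E}|e^{\ell_\tau}-1|^p\le e^{p+1}\,\mathbb E_{\mathbb Q}|\ell_\tau|^p\le C\epsilon^p .$$

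For bounded Lipschitz $g$ and $\lambda\in(0,1]$, set
$$g_\lambda(y)=\inf_z\Big\{g(z)+\frac{|y-z|^p}{p\lambda^{p-1}}\Big\},\qquad g_0=g.$$
This function is Lipschitz in $(\lambda,y)$, and $\partial_\lambda g_\lambda=-|\nabla g_\lambda|^{p'}/p'$ almost everywhere. The measure $\mu_x$ has a density, $\int(w-1)\,d\mu_x=0$, and $1+\lambda(w-1)\ge e^{-1}$. Write $\Lambda=\Lambda_{p'}(\mu_x)$. By (2) and the inequalities of Hölder and Young,

$$\begin{aligned}\frac{d}{d\lambda}\int g_\lambda\,\big(1+\lambda(w-1)\big)\,d\mu_x&\le\Lambda\|w-1\|_p\|\nabla g_\lambda\|_{p'}-\frac{\|\nabla g_\lambda\|_{p'}^{p'}}{e\,p'}\\&\le\frac{e^{p-1}}p\big(\Lambda\|w-1\|_p\big)^p .\end{aligned}$$

Integrate over $\lambda\in[0,1]$. By Kantorovich duality, the supremum over $g$ of $\int g_1\,d\nu'_x-\int g\,d\mu_x$ is $W_p^p(\nu'_x,\mu_x)/p$. This proves the second claim. On the torus, take $g$ periodic and condition on the projection of $Z_t$. ∎

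*Proof of Theorem 1.* The triangle inequality and Lemma 4 give
$$W_p(\nu_x,\mu_x)\le\|Y_t-Z_t\|_{L^p(\mathbb Q)}+C\Lambda_{p'}(\mu_x)\,\epsilon .$$
By Lemmas 2 and 3 and the bound $\theta\le C\epsilon$, the right side is at most $C^d\sqrt t\,e^{Cb^2t}\epsilon$ under Assumption 2. It is at most $C\sqrt t\,e^{Lt+Cb^2t}\epsilon$ under Assumption 3.

On the torus, the distance from $Y_t$ to $Z_t$ is at most $l\sqrt d\,\mathbf 1_{\tau<t}$. Under Assumption 2 and for $t\ge t_*$, part 2 of Lemma 2 therefore gives
$$W_p(\bar\nu_x,\bar\mu_x)\le C^d\,l\,e^{Cbl\sqrt d}\epsilon .$$
For $t<t_*$ this follows from the previous bound, because $t\le l^2$ and $b^2t\le bl\sqrt d$.

Finally, $\rho_t$ and $\alpha_t$ are the $\alpha_0$-mixtures of $\nu_x$ and $\mu_x$, or of their projections. Raise the bounds to the power $p$ and integrate over $x$. The joint convexity of $W_p^p$ and the bound $\int\epsilon^p\,d\alpha_0\le R_p(f;t)^{p/2}$ from Proposition 1 finish the proof. ∎

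## 5 Lower Bounds

**Setup.** Let $K(V,t)$ be the least constant such that $W_2^2(\rho_t,\alpha_t)\le K(V,t)\,R_2(f;t)$ for all initial laws and all hypotheses on $[0,t]$. The potentials below are smooth, with bounded derivatives of every positive order.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) $K(0,t)\ge c\min\{t,l^2\}$.*

*(b) For each $b>0$, some time-independent $V$ on $\mathbb R^d$ with $|\nabla V|\le b$ has $K(V,t)\ge c\,t\,e^{b^2t/16}$ for all $t\ge b^{-2}$. If $bl\ge64\pi\sqrt d$, some such $V$ on the torus has $\sup_tK(V,t)\ge c\,l^2e^{cbl\sqrt d}$.*

*(c) For each $\omega>0$ there is $c_\omega>0$ with this property. For all large $d$ and each $t>0$, some time-independent $V$ on $\mathbb R^d$ with $\operatorname{osc}V\le\omega$ has $K(V,t)\ge t\,e^{c_\omega d}$.*

*(d) For all $\omega,t>0$, the constant $K(V,t)$ is unbounded over time-dependent $V$ on $\mathbb R$ with $\operatorname{osc}V\le\omega$.*

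The proof is in Appendix D.

**Results.** By Corollary 1 and (c), the worst constant over time-independent potentials on $\mathbb R^d$ of oscillation at most $\omega$ is $t\,e^{\Theta(d)}$, for every fixed $\omega>0$. Parts (a) and (b) account for the other factors in Theorem 1(i). When $bl<64\pi\sqrt d$, the factor $e^{Cbl\sqrt d}$ is absorbed in $C^d$. Part (d) shows that time-independence cannot be dropped from Assumption 2.

## 6 Conclusion

The $L^2$ self-consistency loss certifies the Wasserstein error of an approximate FPE solution without any bound on the hypothesis field, the initial law, or the derivatives of a bounded time-independent potential. The price is a factor exponential in the dimension, and this factor is unavoidable. It disappears for semiconvex-plus-Lipschitz potentials. We have not optimized the dependence on $\omega$.

## References

- D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73, 1967.
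- K. Bahlali, S. Mouchtabih, L. Tangpi. Quadratic transportation inequalities for SDEs with measurable drift. arXiv:2003.03995, 2020.
- S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton-Jacobi equations. *J. Math. Pures Appl.* 80, 2001.
- N. Boffi, E. Vanden-Eijnden. Probability flow solution of the Fokker-Planck equation. arXiv:2206.04642, 2022.
- V. Bogachev, M. Röckner, S. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker-Planck-Kolmogorov equations. *J. Funct. Anal.* 271, 2016.
- V. Bogachev, M. Röckner, S. Shaposhnikov. On the Ambrosio-Figalli-Trevisan superposition principle for probability solutions to Fokker-Planck-Kolmogorov equations. *J. Dynam. Differential Equations* 33, 2021.
- P. Cattiaux, A. Guillin. A criterion for Talagrand's quadratic transportation cost inequality. arXiv:math/0312081, 2003.
- P. Cattiaux, A. Guillin. Semi log-concave Markov diffusions. arXiv:1303.6884, 2013.
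- E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109, 1987.
- H. Djellout, A. Guillin, L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32, 2004.
- E. Fabes, D. Stroock. A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. *Arch. Rational Mech. Anal.* 96, 1986.
- A. Garsia. *Martingale Inequalities.* Benjamin, 1973.
- K. Kuwada. Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* 258, 2010.
- Y. Liu. The Poincaré inequality and quadratic transportation-variance inequalities. *Electron. J. Probab.* 25, 2020.
- P. Monmarché, Z. Ren, S. Wang. Time-uniform log-Sobolev inequalities and applications to propagation of chaos. arXiv:2401.07966, 2024.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
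- L. Piccinini, S. Spagnolo. On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa* 26, 1972.
- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.
- L. Saloff-Coste. Uniformly elliptic operators on Riemannian manifolds. *J. Differential Geom.* 36, 1992.
- Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi, H. Hassani. Self-consistency of the Fokker-Planck equation. *COLT*, 2022. arXiv:2206.00860.
- Z. Shen, Z. Wang. Entropy-dissipation informed neural network for McKean-Vlasov type PDEs. arXiv:2303.11205, 2023.
- Y. Suo, C. Yuan, S.-Q. Zhang. TCI for SDEs with irregular drifts. arXiv:2007.14652, 2020.
- G. Talenti. Best constant in Sobolev inequality. *Ann. Mat. Pura Appl.* 110, 1976.
- Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

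## Appendix A. Proof of Lemma 1

The upper bound follows Davies (1987). The lower bound follows Nash's method as presented by Fabes and Stroock (1986), with a decreasing exponent to control the dependence on $d$. In this appendix $C=C(\omega)$.

Normalize $0\le U\le\omega$. Let $m=e^{-U}dz$ and $\mathcal L=\Delta-\nabla U\cdot\nabla$. Let $q_h(y,z)=k_h(y,z)e^{U(z)}$ be the symmetric kernel with respect to $m$. Assumption 2 is invariant under translations and dilations, so each bound needs to be proved for only one value of $h$.

Let $v_s>0$ solve $\partial_sv=\mathcal Lv$. Given $\xi\in\mathbb R^d$, an exponent $a(s)>0$ and a measure $\sigma$ with a smooth positive density, put
$$w_s=e^{\xi\cdot z}v_s,\qquad F=\frac1a\log\int w_s^a\,d\sigma,\qquad \pi=e^{-aF}w_s^a\,\sigma,\qquad J=\int|\nabla\log w_s|^2d\pi .$$
Differentiation and integration by parts give

$$F'=\frac{a'}{a^2}\int\log\frac{d\pi}{d\sigma}\,d\pi+\int\Big(|\nabla\log v|^2-\nabla\log v\cdot\nabla\log\frac{d\pi}{dm}\Big)d\pi. \tag{4}$$

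These operations are justified in both applications below. Indeed, $U$ has bounded derivatives, so $q_h$ and its derivatives have Gaussian decay, with constants that we do not use.

**Upper bound.** For an absolute constant $C_0$,
$$\int|g|^{2+4/d}dz\le\frac{C_0}d\int|\nabla g|^2dz\,\Big(\int g^2dz\Big)^{2/d}.$$
For $d\ge3$ this follows from Hölder's inequality and the Sobolev inequality $\|g\|^2_{2d/(d-2)}\le(C_0/d)\|\nabla g\|_2^2$ (Talenti, 1976). For $d\le2$ it is the Gagliardo-Nirenberg inequality. If $\int g^2dm=1$, Jensen's inequality therefore gives
$$\int g^2\log g^2\,dm\le\frac d2\log\int|g|^{2+4/d}dm\le\frac d2\log\Big(\frac Cd\int|\nabla g|^2dm\Big).$$

Take $\sigma=m$, a nonzero $v_0\ge0$ in $C_c^\infty$, and $a(s)=2(1-s)^{-1/2}$ on $[0,1)$. Apply the last display to $g^2=d\pi/dm$, for which $\int|\nabla g|^2dm=a^2J/4$. Using $\log u\le u$ with $u=a^3J/(a'd)$, we bound the first term of (4) by
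$$\frac a2J+\frac{d\,a'}{2a^2}\log\frac{Ca'}a .$$
Since $a\ge2$, the second term satisfies
$$(1-a)J+(a-2)\int\xi\cdot\nabla\log w\,d\pi+|\xi|^2\le-\frac a2J+\frac a2|\xi|^2 .$$
The terms in $J$ cancel. Integrating over $[0,1)$ gives $\|w_1\|_\infty\le C^de^{2|\xi|^2}\|w_0\|_{L^2(m)}$. By duality,
$$\|q_1(y,\cdot)e^{\xi\cdot(y-\cdot)}\|_{L^2(m)}\le C^de^{2|\xi|^2}.$$
Use this for $\xi$ and $-\xi$. The semigroup property and the Cauchy-Schwarz inequality give $q_2(y,z)\le C^de^{4|\xi|^2-\xi\cdot(y-z)}$. The choice $\xi=(y-z)/8$ proves the upper bound, and integration gives (3).

**Lower bound.** Let $\sigma=\zeta^{-1}e^{-|z|^2/2}m$ be a probability measure, so that $|\log\zeta|\le Cd$. For $\eta>0$ and $0\le s<1$, take
$$\xi=0,\qquad v_s=q_{1+s}(y,\cdot)+\eta,\qquad a(s)=a_0(1-s),\qquad a_0=e^{-\omega}/8 .$$
Write $E=\mathrm{KL}(\pi,\sigma)$. The Gaussian log-Sobolev inequality and the Holley-Stroock lemma give $E\le e^\omega a^2J/2$. The variational formula for entropy gives
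$$\int|z|^2d\pi\le4E+4\log\int e^{|z|^2/4}d\sigma\le J/32+Cd .$$
Since $\nabla\log(d\pi/dm)=a\nabla\log v-z$, equation (4) becomes
$$F'=\frac{a'}{a^2}E+(1-a)J+\int z\cdot\nabla\log v\,d\pi\ge-\frac J{16}+\frac{7J}8-\frac J4-\int|z|^2d\pi\ge-Cd .$$

To bound $F(0)$, use $q_1\le C^d$, Jensen's inequality and (3):
$$\int q_1(y,\cdot)^{a_0}d\sigma\ge C^{-d}\int q_1(y,\cdot)\,d\sigma\ge C^{-d}\exp\big(-\tfrac12\mathbb E^0_{0,y}|X_1|^2\big)\ge e^{-C(d+|y|^2)} .$$
Letting $s\uparrow1$ and then $\eta\downarrow0$ gives $\int\log q_2(y,\cdot)\,d\sigma\ge-C(d+|y|^2)$. Since $m\ge\zeta\sigma$, Jensen's inequality now yields
$$q_4(0,z)\ge\zeta\int q_2(0,\cdot)\,q_2(z,\cdot)\,d\sigma\ge e^{-C(d+|z|^2)} .\qquad∎$$

## Appendix B. Proof of Lemma 2

Put $q=(1+p')/2$, so that $1<q<p'$. Let $g\in C_b^\infty$ and $G=|\nabla g(X_t)|$. Fix $s<t$ and write $h=t-s$.

On $[s,t]$, the density $d\mathbb P^0_{s,y}/d\mathbb P_{s,y}$ is the stochastic exponential of a martingale with quadratic variation at most $b^2h/2$. For every path functional $\Xi\ge0$ and every $a>1$, Hölder's inequality therefore gives

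$$\mathbb E^0_{s,y}\Xi\le e^{b^2h/(4(a-1))}\,(\mathbb E_{s,y}\Xi^a)^{1/a}. \tag{5}$$

**Part 1.** *Step 1: two local estimates.* By (3), there is $C_1(\omega)\ge1$ such that $A=C_1\sqrt d$ satisfies
$$\mathbb P^0_{0,y}\big(|X_u-y|\ge A\sqrt h/2\big)\le\tfrac14\qquad\text{for all }y\text{ and all }u\le h .$$
A path that leaves $B(y,A\sqrt h)$ ends at distance at least $A\sqrt h/2$ from $y$ or from its exit point. By the strong Markov property, the reference diffusion stays in this ball for time $h$ with probability at least $1/2$. Then (5) with $a=2$ gives

$$\mathbb P_{s,y}\big(X\text{ stays in }B(y,A\sqrt h)\text{ on }[s,t]\big)\ge\tfrac14e^{-b^2h/2}. \tag{6}$$

On $B(y,2A\sqrt h)$, Lemma 1 gives $k_h(y,\cdot)\ge C^{-d}h^{-d/2}$. This ball has volume at least $h^{d/2}$. Hence (5) with $a=q$ gives

$$|\nabla g|_{B(y,2A\sqrt h)}\le C^d\,\mathbb E^0_{s,y}G\le C^de^{Cb^2h}(\mathbb E_{s,y}G^q)^{1/q}. \tag{7}$$

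*Step 2: a random chain of balls.* Work under $\mathbb P_{s,y}$. Set $\sigma_0=s$, $r_j=\sqrt{t-\sigma_j}$, and
$$\sigma_{j+1}=\inf\{u\ge\sigma_j:|X_u-X_{\sigma_j}|\ge Ar_j\}\wedge(t-r_j^2/4).$$
Write $\mathcal G_j=\mathcal F_{\sigma_j}$ and $\kappa=\frac14e^{-b^2h/2}$. We always have $r_j/2\le r_{j+1}\le r_j$. By (6), the event $r_{j+1}=r_j/2$ has conditional probability at least $\kappa$ given $\mathcal G_j$. Thus $\mathbb E[r_{j+1}\mid\mathcal G_j]\le(1-\kappa/2)r_j$, and

$$\mathbb E\Big[\sum_{i\ge j}r_i\ \Big|\ \mathcal G_j\Big]\le2\sqrt h/\kappa. \tag{8}$$

In particular $r_j\to0$ almost surely. With $D_j=B(X_{\sigma_j},Ar_j)$, it follows that $g_{D_j}\to g(X_t)$.

Both $D_j$ and $D_{j+1}$ lie in $B(X_{\sigma_j},2Ar_j)$, and each fills at least a fraction $4^{-d}$ of it. Every bounded convex domain $D$ satisfies the elementary inequality
$$\int_D|g-g_D|\le2^d\operatorname{diam}(D)\int_D|\nabla g|. \tag{9}$$
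Apply (9) to the larger ball, and then apply (7) at time $\sigma_j$. This gives

$$|g_{D_{j+1}}-g_{D_j}|\le C^de^{Cb^2h}\,r_jM_j,\qquad M_j=\mathbb E[G^q\mid\mathcal G_j]^{1/q}. \tag{10}$$

*Step 3: summing the chain.* We use a Carleson-type embedding in the manner of Garsia (1973). Let $\xi_j\ge0$ be adapted to $(\mathcal G_j)$. Applying (8) at the first index with $\xi_j>\lambda$ gives
$$\mathbb E\sum_jr_j\mathbf 1_{\xi_j>\lambda}\le\frac{2\sqrt h}\kappa\,\mathbb P\big(\sup_j\xi_j>\lambda\big).$$
Integrating over $\lambda$ gives $\mathbb E\sum_jr_j\xi_j\le(2\sqrt h/\kappa)\,\mathbb E\sup_j\xi_j$.

Let $\Gamma\ge0$ satisfy $\|\Gamma\|_p=1$, and put $\Gamma_j=\mathbb E[\Gamma\mid\mathcal G_j]$. Doob's inequality in $L^{p'/q}$ and in $L^p$ yields
$$\mathbb E\Big[\Gamma\sum_jr_jM_j\Big]=\mathbb E\sum_jr_jM_j\Gamma_j\le\frac{2\sqrt h}\kappa\,\big\|\sup_jM_j\big\|_{p'}\big\|\sup_j\Gamma_j\big\|_p\le\frac{C\sqrt h}\kappa\|G\|_{p'} .$$
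Take the supremum over $\Gamma$ and sum (10). We obtain

$$\|g(X_t)-g_{B(y,A\sqrt h)}\|_{L^{p'}(\mathbb P_{s,y})}\le C^d\sqrt h\,e^{Cb^2h}\,\|G\|_{L^{p'}(\mathbb P_{s,y})}. \tag{11}$$

The case $s=0$, $y=x$ is part 1.

**Part 2.** Take $h=t_*$ and $s=t-t_*$. Then $h\le l^2$, $b^2h\le bl\sqrt d$ and $dl^2/h\le d+bl\sqrt d$. Let $g$ be periodic with mean $\bar g$, and let $Q$ be the period cell centered at $y$.

The ball $B(y,A\sqrt h)$ has volume at least $h^{d/2}$. It meets at most $C^d$ cells, because those cells lie in a ball of radius $(A+\sqrt d)l$. By (9) and Lemma 1,
$$|g_{B(y,A\sqrt h)}-\bar g|\le\frac{C^d}{h^{d/2}}\int_Q|g-\bar g|\le\frac{C^dl}{h^{d/2}}\int_Q|\nabla g|\le C^d\,l\,e^{Cdl^2/h}\,\mathbb E^0_{s,y}G .$$
Together with (5) and (11), this gives
$$\|g(X_t)-\bar g\|_{L^{p'}(\mathbb P_{s,y})}\le C^d\,l\,e^{Cbl\sqrt d}\,\|G\|_{L^{p'}(\mathbb P_{s,y})} .$$
The number $\bar g$ does not depend on $y$. Raise both sides to the power $p'$ and integrate $y$ against the law of $X_s$ under $\mathbb P_{0,x}$.

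**Part 3.** Let $u_s(y)=\mathbb E^0_{s,y}g(X_t)$. The Jacobian of the reference flow has norm at most $e^{Lt}$. By (5),
$$|\nabla u_s(y)|\le e^{Lt}\,\mathbb E^0_{s,y}G\le e^{Lt+Cb^2t}(\mathbb E_{s,y}G^q)^{1/q}.$$
Under $\mathbb P_{0,x}$, Doob's inequality gives $\|\sup_s|\nabla u_s(X_s)|\|_{p'}\le Ce^{Lt+Cb^2t}\|G\|_{p'}$. The backward equation for $u$ and Itô's formula give
$$g(X_t)-u_0(x)=\int_0^t\nabla u_s(X_s)\cdot\big(\sqrt2\,dB_s-\nabla H(s,X_s)\,ds\big).$$
By the BDG inequality, the $L^{p'}$ norm of the left side is at most $C(\sqrt t+bt)e^{Lt+Cb^2t}\|G\|_{p'}$. Finally, $1+b\sqrt t\le2e^{b^2t}$. ∎

## Appendix C. Proof of Lemma 3

Under Assumption 3, the noise cancels in $Y-Z$. Almost everywhere on $(\tau,t)$,
$$\tfrac d{ds}|Y_s-Z_s|\le L|Y_s-Z_s|+2b+|\delta_s| .$$
Grönwall's inequality gives $|Y_t-Z_t|\le e^{Lt}(2bt\,\mathbf 1_{\tau<t}+\sqrt t\,S)$, as required.

Now suppose Assumption 2 holds. After $\tau$, the drift of $Y$ is $-\nabla U(Y_s)+u_s$, where $u_s=(\delta_s-\nabla H(s,Y_s))\mathbf 1_{s>\tau}$. Put
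$$M_s=\frac1{\sqrt2}\int_0^su\cdot dB,\qquad \lambda_s=M_s+\tfrac12\langle M\rangle_s,\qquad D=\frac{|Y_t-Y_\tau|^2}{16t}.$$
Let $\tau_n=\inf\{s:|\lambda_s|=n\}\wedge t$. Let $Y^n$ agree with $Y$ until $\tau_n$ and continue with drift $-\nabla U$.

The probability $e^{-\lambda_{\tau_n}}\mathbb Q$ agrees with $\mathbb Q$ on $\mathcal F_\tau$. Under it, $Y^n$ is a reference diffusion after $\tau$. By (3),
$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\tau<t}\exp\Big(\frac{|Y^n_t-Y_\tau|^2}{16t}-\lambda_{\tau_n}\Big)\Big]\le C^d\theta^p .$$
Almost surely $\tau_n=t$ for large $n$. Fatou's lemma therefore gives $\mathbb E_{\mathbb Q}[\mathbf 1_{\tau<t}e^{D-\lambda_t}]\le C^d\theta^p$.

We have $D\le(D-\lambda_t)_++|M_t|+\langle M\rangle_t/2$, and $D=0$ on $\{\tau=t\}$. Hence
$$D^{p/2}\le C\,\mathbf 1_{\tau<t}\big(e^{D-\lambda_t}+1+|M_t|^p+\langle M\rangle_t^{p/2}\big).$$
Also $\langle M\rangle_t^{1/2}\le b\sqrt t\,\mathbf 1_{\tau<t}+S$. Taking expectations and using the BDG inequality gives
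$$\|Y_t-Y_\tau\|_p\le C^d\sqrt t\,\big((1+b\sqrt t)\theta+\epsilon\big).$$
The same argument applies to $Z$, with $u_s=-\nabla H(s,Z_s)\mathbf 1_{s>\tau}$. Since $Y_\tau=Z_\tau$, the lemma follows. ∎

## Appendix D. Proof of Theorem 2

**Reduction to a Poincaré constant.** We first show, by the linearization of Otto and Villani (2000), that

$$K(V,t)\ge\tfrac12\Lambda_2(\mu_x)^2\qquad\text{for every }x, \tag{12}$$

with $\bar\mu_x$ in place of $\mu_x$ on the torus. Assume that $K=K(V,t)$ is finite. Let $\alpha_0$ be the point mass at $x$, and let $g\in C_b^\infty$ have mean zero under $\alpha_t$. For small $\eta>0$, put
$$u_s(y)=\mathbb E_{s,y}g(X_t),\qquad \rho_s=(1+\eta u_s)\alpha_s .$$
This Doob transform has drift $-\nabla V+2\nabla\log(1+\eta u)$. It is therefore a hypothesis with residual $\delta=2\nabla\log(1+\eta u)$. By Itô's isometry,
$$R_2=4\eta^2\int_0^t\!\!\int\frac{|\nabla u_s|^2}{1+\eta u_s}\,d\alpha_s\,ds=(2+o(1))\,\eta^2\operatorname{Var}_{\alpha_t}g .$$
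Taylor expansion along an optimal coupling gives
$$\eta\operatorname{Var}_{\alpha_t}g=\int g\,d(\rho_t-\alpha_t)\le\|\nabla g\|_{L^2(\alpha_t)}\sqrt{KR_2}+\tfrac12\|\nabla^2g\|_\infty KR_2 .$$
Divide by $\eta$ and let $\eta\to0$ to obtain (12).

Next, let $\mu$ have a density, and let $\phi$ be a 1-Lipschitz function whose law under $\mu$ is symmetric. Testing (2) with $\phi$ truncated at $\pm a$ gives

$$\mu(|\phi|<a)\le\beta\le\tfrac12\quad\Longrightarrow\quad\Lambda_2(\mu)^2\ge a^2/(2\beta). \tag{13}$$

**Part (a).** On $\mathbb R^d$, the law $\mathcal N(0,2tI)$ has $\Lambda_2^2=2t$. On the torus, put $k=2\pi/l$. The 1-Lipschitz function $\sin(kx_1)/k$ has variance $(1-e^{-4k^2t})/(2k^2)\ge c\min\{t,l^2\}$ under $\bar\mu_0$.

**Part (b).** On $\mathbb R^d$, take $V=-2\log\cosh(bx_1/2)$. Started at $0$, the first coordinate has law $\frac12\mathcal N(bt,2t)+\frac12\mathcal N(-bt,2t)$. Apply (13) with $\phi=x_1$, $a=bt/2$ and $\beta=\frac12e^{-b^2t/16}$.

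On the torus, take $V=-\lambda m^2$, where
$$m(x)=\frac1d\sum_i\cos\frac{2\pi x_i}l,\qquad\lambda=\frac{bl\sqrt d}{4\pi}\ge16d .$$
Then $|\nabla m|\le2\pi/(l\sqrt d)$ and $|\nabla V|\le b$. As $t\to\infty$, $\bar\mu_x$ converges to the Gibbs measure $\mu\propto e^{-V}$. Shifting every coordinate by $l/2$ shows that $m$ is symmetric under $\mu$. On the cube $\|x\|_\infty\le l/8$ we have $m^2\ge1/2$, so
$$\mu(|m|<1/2)\le4^de^{-\lambda/4}\le e^{-\lambda/8}.$$
Apply (13) with $\phi=l\sqrt d\,m/(2\pi)$, and then use lower semicontinuity and (12).

**A periodic profile.** Parts (c) and (d) use the fact that a travelling periodic potential drags a diffusing particle (see Reimann, 2002). By dilation we may take $t=1$. It suffices to find Lipschitz potentials with large $\Lambda_2(\mu_x)$. Indeed, mollification preserves the oscillation bound, the transition laws converge by Girsanov's theorem, and $\Lambda_2$ is lower semicontinuous.

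Set
$$\gamma=\min\{1/4,\omega/10\},\qquad \kappa=\sqrt{1-\gamma^2},\qquad \Phi(u)=u+\gamma\sin u,\qquad \varphi=\Phi' .$$
Define $\psi$ by $\psi'=(\varphi'+\kappa)/\varphi-1$. The mean of $1/\varphi$ is $1/\kappa$, so $\psi$ is $2\pi$-periodic. Moreover,

$$|\psi'|\le3\gamma,\qquad\operatorname{osc}\psi\le3\pi\gamma\le\omega,\qquad1-\kappa\ge\gamma^2/2,\qquad\varphi'-\psi'\varphi=\varphi-\kappa. \tag{14}$$

In both examples the first coordinate $X^1$ starts at $0$ and has a symmetric law. Write $z=|X^1|$, and let $\mathsf L$ be the nondecreasing local time in Tanaka's formula.

**Part (d).** For $v>0$, take $V(s,x)=\psi(v(|x|-vs))$ and put $u_s=v(z_s-vs)$. Then
$$dz=-v\psi'(u)\,ds+\sqrt2\,d\beta+d\mathsf L$$
for a Brownian motion $\beta$. Itô's formula and (14) give
$$d\Phi(u)=-\kappa v^2ds+v\varphi(u)\,(\sqrt2\,d\beta+d\mathsf L).$$
Since $|\Phi(u)-u|\le\gamma$, we obtain $z_1\ge(1-\kappa)v-\gamma/v+M_1$, where $M$ is a martingale with $\langle M\rangle_1\le4$. For large $v$, it follows that $\mathbb P(z_1<\gamma^2v/4)\le1/2$. Apply (13) and let $v\to\infty$.

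**Part (c).** In high dimension, the radius of the remaining coordinates can play the role of time. Write $x=(x_1,x')$, and set
$$n=d-2,\qquad v^2=\gamma n/40,\qquad r_0=n/v=40v/\gamma,\qquad V(x)=\psi\big(\tfrac v2(|x_1|-|x'|)\big).$$
Start from a point with $x_1=0$ and $|x'|=r_0$. Put $r=|X'|$ and $u=\frac v2(z-r)$. For $d\ge3$, the process $r$ never vanishes, by Girsanov's theorem. There are independent Brownian motions $\beta^1,\beta^2$ such that
$$dz=-\tfrac v2\psi'(u)\,ds+\sqrt2\,d\beta^1+d\mathsf L,\qquad dr=\big(\tfrac v2\psi'(u)+\tfrac nr\big)ds+\sqrt2\,d\beta^2 .$$
Consider $I=z+r+\frac2v\Phi(u)=2z+\frac{2\gamma}v\sin u$. Since $d\langle u\rangle=v^2ds$, Itô's formula and (14) give

$$dI=\Big[(1-\kappa)v+\Big(v-\frac nr\Big)(\varphi(u)-1)\Big]ds+(1+\varphi(u))\,d\mathsf L+dM, \tag{15}$$

where $d\langle M\rangle=4(1+\varphi(u)^2)\,ds\le11\,ds$.

While $|r-r_0|\le5v=\gamma r_0/8$, we have $|v-n/r|\le\gamma v/4$, and the drift of $r$ is at most $2v$ in absolute value. Consider the event $\sqrt2\sup_{s\le1}|\beta^2_s|\le v$, which has probability at least $1-2e^{-v^2/4}$. On this event, $|r-r_0|\le3v$ until $r$ first leaves that range. Hence $r$ does not leave it by time 1.

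On the same event, the drift in (15) is at least $\gamma^2v/4$, so
$$2z_1\ge\gamma^2v/4-4\gamma/v+M_1 .$$
For large $d$ we have $4\gamma/v\le\gamma^2v/16$. The exponential martingale inequality then gives
$$\mathbb P\big(z_1<\gamma^2v/16\big)\le2e^{-v^2/4}+\exp\big(-(\gamma^2v/16)^2/22\big).$$
Since $v^2=\gamma(d-2)/40$, this probability is exponentially small in $d$. Inequalities (12) and (13) complete the proof. ∎
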